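# Blind Separation of Uniformly Distributed Sources with Steep Power Nonlinearities: Global Convergence Without Prewhitening

Claude

*Autonomous unpublished manuscript*

A steep nonlinearity separates uniformly distributed sources accurately because it concentrates learning on the boundary of their hypercube. We show that, for odd powers, steepness creates no false solutions of the natural gradient rule. For any number of independent uniform sources, any invertible mixing matrix, and the nonlinearity $y^a$ with any odd $a\ge3$, every nonseparating equilibrium is a strict saddle. With learning rate $c/t$ and a reset that acts only finitely often, the online rule converges almost surely to a separating matrix from every invertible start. For suitable $c$, the asymptotic cross-talk variance after $T$ samples is $v_a/T$, where $v_a\sim3/(2a)$ for large $a$. Global convergence survives gaussian source noise of amplitude up to $1/(a+2)$. Prewhitening destroys it: under the orthogonality constraint, every odd $a\ge7$ has a false attractor once the number of sources is large.

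## 1 Introduction

In blind separation, independent signals are observed only through an unknown linear mixture, and the inverse of the mixture has to be learned from the observations. Two standard online methods are the natural gradient rule (Amari, Cichocki, & Yang, 1996), which searches over all invertible matrices, and rules that whiten the signals and search over rotations (Cardoso & Laheld, 1996). The accuracy of both depends on a nonlinear function applied to the outputs.

Basak and Amari (1999) observed that uniform sources are special. Their Fisher information is infinite, and the informative samples lie near the faces of a hypercube. They proposed rotating a hypercube until it contains the outputs, and argued that an idealized estimator of this kind has squared error $O(1/T^2)$. They compared their rule with the natural gradient rule for the nonlinearities $y^3$ and $y^{11}$, and left nonorthogonal mixtures for future work.

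The two approaches are connected, since the penalty behind $y^a$ tends to the hard wall of the hypercube as $a$ grows. This suggests a basic question. When the nonlinearity is steepened to gain accuracy, does learning still find the sources from an arbitrary start?

Local stability of separating solutions is well understood (Amari, Chen, & Cichocki, 1997). Global results are narrower.

- For extraction of one source at a time, see Benveniste, Goursat, and Ruget (1980), Delfosse and Loubaton (1995), and Palmer, Kreutz-Delgado, and Makeig (2010). Even there, noncubic nonlinearities have false attractors for some sources (Wei, 2014).
- For simultaneous separation without whitening, Cheung and Xu (2000) treated two sources and the cubic nonlinearity.
- On the orthogonal group, Jin (2026) proved that the entrywise $\ell_4$ norm has only signed permutations as local maxima. This settles the prewhitened cubic case for uniform sources.
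- Vrins and Pham (2007) excluded false optima of a contrast built from the exact ranges of the outputs, which corresponds to $a=\infty$.

We have found no published global theorem for the natural gradient rule that covers steep finite powers and arbitrarily many sources.

Here we prove one. For uniform sources and every odd $a\ge3$, the rule has no false stable equilibrium (theorem 1). With a simple safeguard, its online form converges almost surely, and its error constant tends to zero as $a$ grows (theorem 2). Both conclusions about convergence hold with gaussian source noise of amplitude at most $1/(a+2)$, and some restriction on the noise is necessary (theorem 3). Under prewhitening, in contrast, every odd $a\ge7$ has a false attractor in all sufficiently large dimensions (theorem 4).

The proof of theorem 1 has two parts. The first is a descent direction of rank two, attached to an extremal entry of a doubly stochastic matrix. Jin (2026) used a construction of this type on the orthogonal group. The second is a curvature inequality for even moments of a sum of independent variables. We obtain it by reading the moment as the partition function of a particle system and applying a Bochner identity of the kind developed by Boudou, Caputo, Dai Pra, and Posta (2006).

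## 2 Separation Without Prewhitening

Let $x(t)=As(t)$, where $A$ is an unknown invertible $n\times n$ matrix and $n\ge2$. The vectors $s(t)$ are independent and identically distributed, and their components are independent and symmetric about zero. The main case is that each component is uniform on $[-1,1]$. The output is

$$y=Wx=Cs,\qquad C=WA. \tag{2.1}$$

We call $C$ *separating* if each row and each column has exactly one nonzero entry. Throughout, $a=2r-1$ with $r\ge2$ an integer, and matrix norms are Frobenius norms.

**2.1 Error Measure.** Write $c_i^\top$ for the rows of $C$, and define

$$L(C)=\sum_i f(c_i)-\log|\det C|,\qquad f(w)=\frac{E(w^\top s)^{2r}}{2r}. \tag{2.2}$$

As $r\to\infty$, the penalty $y^{2r}/(2r)$ tends to zero on $[-1,1]$ and to infinity outside. Minimizing $L$ is thus a smooth way of seeking the smallest parallelepiped that contains the observations.

Since $f(w)$ is at least a constant times $\|w\|^{2r}$, Hadamard's inequality shows that sublevel sets of $L$ are bounded. Since $f\ge0$, the determinant stays away from zero on them. They are therefore compact sets of invertible matrices.

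**2.2 Learning Rule.** With $\varphi(y)=(y_1^a,\dots,y_n^a)^\top$, the natural gradient rule is

$$W(t+1)=W(t)+\eta_t\big(I-\varphi(y(t))\,y(t)^\top\big)W(t). \tag{2.3}$$

The matrix $C(t)$ obeys the same recursion, and its mean increment is $\eta_th(C(t))$, where $h(C)=-\nabla L(C)\,C^\top C$. The equilibria are therefore the critical points of $L$. An equilibrium is a *strict saddle* if the Hessian of $L$ there has a negative eigenvalue.

**2.3 Learning Rate.** We take $\eta_t=c/t$ with $c>0$, and start from any invertible $W(1)$. Early steps can overshoot, so we use the expanding truncation of Chen and Zhu (1986). Put $\nu(W)=\|W\|+\|W^{-1}\|$, with $\nu=\infty$ for singular $W$. If $b$ resets have occurred so far and equation 2.3 proposes a matrix with $\nu>2^b\nu(W(1))$, the proposal is replaced by $W(1)$. The clock $t$ keeps running.

## 3 Theoretical Analysis of Global Convergence

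For a source $s_j$ with finite moment of order $2r$, define the scale-free ratios

$$\gamma_j(k)=(2k-1)\,\frac{Es_j^2\;Es_j^{2k-2}}{Es_j^{2k}},\qquad 1\le k\le r. \tag{3.1}$$

Always $\gamma_j(1)=1$, and for a gaussian source all the ratios equal 1.

**Assumption.** For each source, $\gamma=\gamma_j$ satisfies $1<\gamma(2)\le\dots\le\gamma(r)$ and

$$(k-1)\gamma(k-1)-(k-2)\gamma(k)-1\le\frac{\gamma(k)-1}{\gamma(r)+3/2},\qquad 3\le k\le r. \tag{3.2}$$

The monotonicity is a finite-order form of the ultra subgaussian property of Nayar and Oleszkiewicz (2012). The left side of equation 3.2 vanishes whenever $\gamma$ is an affine function of $k$.

A uniform source has $\gamma(k)=(2k+1)/3$, so **uniform sources satisfy the assumption for every $r$**. So do binary sources, with $\gamma(k)=2k-1$. So do the densities proportional to $(1-s^2)^{\beta}$ on $(-1,1)$, $\beta>-1$, with $\gamma(k)=1+(k-1)/(\beta+3/2)$. Different sources may have different distributions.

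Rescaling a source only rescales a column of $C$ and adds a constant to $L$. In the following lemma and in the proof of theorem 1, we therefore take unit variances. The lemma is proved in appendix A.

**Lemma 1.** *Let the assumption hold, let $w\ne0$, and put $\kappa=aE(w^\top s)^{a-1}$. There are numbers $\theta_j\in(0,1]$ such that $\partial_jf(w)=\kappa\theta_jw_j$ and*

$$v^\top\nabla^2f(w)\,v\le\kappa\sum_j\theta_j^2v_j^2\qquad\text{whenever }v^\top\nabla f(w)=0. \tag{3.3}$$

*The inequality is strict if $v_jw_j\ne0$ for some $j$.*

**Theorem 1.** *Under the assumption, $L$ has exactly $2^nn!$ separating equilibria. They are its global minima, and their Hessians are positive definite. Every other equilibrium is a strict saddle.*

**Proof.** Let $G$ have rows $g_k^\top=\nabla f(c_k)^\top$, and put $H_k=\nabla^2f(c_k)$. Let $\kappa_k$ and $\theta_{kl}$ be the quantities of lemma 1 for the row $c_k$. At an equilibrium, $G^\top=C^{-1}$. Hence the matrix

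$$P_{kl}=C_{kl}G_{kl}=\kappa_k\theta_{kl}C_{kl}^2 \tag{3.4}$$

is doubly stochastic. The second derivative of $L$ in a direction $\Delta$ with rows $\Delta_k^\top$ is

$$Q(\Delta)=\sum_k\Delta_k^\top H_k\Delta_k+\operatorname{tr}\big((\Delta G^\top)^2\big). \tag{3.5}$$

Suppose that $C$ is not separating. Then $P$ has entries strictly between 0 and 1. Among their positions choose $(i,j)$ with the smallest $\theta_{ij}$, and call this value $\theta$. All nonzero entries of row $i$ and column $j$ take part in this minimization. Write

$$w=c_i,\quad \kappa=\kappa_i,\quad q=1-P_{ij},\quad X=\kappa w_j^2,\quad Y=\kappa\sum_{l\ne j}w_l^2 .$$

Equation 3.4 gives $\theta X=1-q$ and $\theta Y\le q\le Y$. Consequently,

$$\theta(X+Y)\le1,\qquad q(\theta X+Y)\le Y(1-q)+qY=Y. \tag{3.6}$$

Take $v$ with $v^\top g_i=0$ and a scalar $\mu$, and set

$$\Delta_i=v,\qquad \Delta_k=-\mu C_{kj}w\quad(k\ne i).$$

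We have $w^\top g_i=1$, $w^\top g_k=0$ for $k\neq i$, and $\sum_kC_{kj}g_k=e_j$. The trace in equation 3.5 is therefore

$$-2\mu\sum_{k\ne i}C_{kj}\,v^\top g_k=-2\mu v_j .$$

For $k\ne i$, lemma 1 applies to the row $c_k$ in the direction $w$. Using $\theta_{kj}^2\le\theta_{kj}$ and $\theta_{kl}^2\le1$, and then equation 3.6, we get

$$\sum_{k\ne i}C_{kj}^2\,w^\top H_kw\le\frac1\kappa\sum_{k\ne i}P_{kj}\Big(X+\frac{Y}{\theta_{kj}}\Big)\le\frac{q(\theta X+Y)}{\kappa\theta}\le\frac{Y}{\kappa\theta}. \tag{3.7}$$

Now let $b=e_j-w_jw/\|w\|^2$ and choose $v_l=b_l/\theta_{il}$. Then $v^\top g_i=\kappa\, b^\top w=0$, as required. Put $\rho=Y/(X+Y)>0$. Since $\|b\|^2=b_j=\rho$, we have $v_j=\rho/\theta$, and lemma 1 gives $v^\top H_iv<\kappa\rho$. With $\mu=\kappa/(X+Y)$,

$$Q(\Delta)<\kappa\rho-\frac{2\mu\rho}{\theta}+\frac{\mu^2Y}{\kappa\theta}=\kappa\rho\Big(1-\frac1{\theta(X+Y)}\Big)\le0 . \tag{3.8}$$

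Thus $C$ is a strict saddle.

A separating matrix is an equilibrium exactly when $Ey_i^{2r}=1$ for all $i$. This gives $2^nn!$ matrices with a common value of $L$. The minimum of $L$ is attained and cannot be at a strict saddle, so these matrices are the global minima. After permuting rows, such a $C$ is diagonal, and

$$Q(VC)=(a+1)\sum_iV_{ii}^2+\sum_{i<k}\big(\kappa_iC_{kk}^2V_{ik}^2+\kappa_kC_{ii}^2V_{ki}^2+2V_{ik}V_{ki}\big). \tag{3.9}$$

Because $\kappa_iC_{ii}^2=\gamma_i(r)>1$, every $2\times2$ block is positive definite. ∎

The next theorem passes from the error measure to the random sequence produced by learning. It is proved in appendix B.

**Theorem 2.** *Let the sources satisfy the assumption and have densities and finite moments of all orders. For every invertible $A$ and $W(1)$ and every $c>0$, with probability one the rule of section 2.3 resets finitely often and $C(t)$ converges to a separating matrix $C(\infty)$.*

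*Suppose in addition that the sources are identically distributed. Put $\gamma=\gamma(r)$ and $\omega=Es_1^{2a}\,Es_1^2/(Es_1^{a+1})^2$, and take $c=1/(\gamma-1)$. Then each off-diagonal entry of $\sqrt T\,C(T)C(\infty)^{-1}$ is asymptotically normal with mean zero and variance*

$$v_a=\frac12\left[\frac{\omega-1}{(\gamma-1)^2}+\frac{\omega+1}{(\gamma-1)(\gamma+3)}\right]. \tag{3.10}$$

For uniform sources, $\gamma=(a+2)/3$ and $\omega=(a+2)^2/(3(2a+1))$, so

$$v_a=\frac3{2a+1}\left(1+\frac9{(a-1)(a+11)}\right). \tag{3.11}$$

The asymptotic variance can therefore be made smaller than any prescribed multiple of $1/T$ while global convergence is retained.

## 4 Separation in the Presence of Noise

Following Basak and Amari (1999), let

$$s_j=U_j+\lambda_jN_j, \tag{4.1}$$

where $U_j$ is uniform on $[-1,1]$, $N_j$ is standard gaussian, and all these variables are independent. When $A$ is orthogonal and the amplitudes are equal, this is the same as white noise at the sensors.

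**Theorem 3.** *(i) If $0\le\lambda_j\le1/(a+2)$ for all $j$, the assumption holds. Theorems 1 and 2 then apply for every $n$.*

*(ii) Let $n=7$ and $\lambda_j=\lambda$ for any fixed $\lambda>0$. For all sufficiently large odd $a$, $L$ has a nonseparating strict local minimum.*

**Proof.** (i) Fix a source with amplitude $\lambda\le1/(2r+1)$. Put $M_l=E(1+\lambda N)^l$ and $R_l=M_l/M_{l-1}$. Integration over $U$ gives $Es^{2k}=M_{2k+1}/(2k+1)$. Gaussian integration by parts gives $R_1=1$ and $R_{l+1}=1+l\lambda^2/R_l$. Thus $R_2-R_1=\lambda^2$, and for $l\ge2$,

$$R_{l+1}-R_l=\frac{\lambda^2}{R_l}\left(1-(l-1)\frac{R_l-R_{l-1}}{R_{l-1}}\right).$$

By induction, $0\le R_{l+1}-R_l\le\lambda^2$ for $l\le2r$. The numbers $q_k=R_{2k}R_{2k+1}=R_{2k}+2k\lambda^2$ are at least 1, and

$$\gamma(k)=\frac{2k+1}3\,\frac{q_1}{q_k},\qquad 0\le q_k-q_{k-1}\le4\lambda^2. \tag{4.2}$$

Since $4\lambda^2<2/(2k-1)$, the sequence $\gamma(k)$ is strictly increasing. Since $4(r-1)\lambda^2\le1/4$,

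$$\frac k2\le\frac4{15}(2k+1)\le\gamma(k)\le\frac{2k+1}3. \tag{4.3}$$

Now use $(k-1)(2k-1)=(k-2)(2k+1)+3$ and $q_1\le q_{k-1}$. They show that the left side of equation 3.2 is at most

$$(k-2)\gamma(k)\Big(\frac{q_k}{q_{k-1}}-1\Big)\le4\lambda^2k\,(\gamma(k)-1)\le\frac{4r}{(2r+1)^2}(\gamma(k)-1).$$

For $r\ge3$ we have $4r/(2r+1)^2\le6/(4r+11)\le1/(\gamma(r)+3/2)$, which proves equation 3.2. For $r=2$ that condition is empty.

(ii) Let $S$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. It is orthogonal. For any row $w$ put $y=w^\top s$. Symmetry gives $\nabla f(w)=(Ey^{a+1})w$, so $\sigma S$ is an equilibrium when $\sigma^{a+1}Ey^{a+1}=1$.

Define $\rho_a=a\lambda^2Ey^{a-1}/Ey^{a+1}$. Gaussian integration by parts gives

$$Ey^{a+1}=E[(w^\top U)y^a]+a\lambda^2Ey^{a-1}.$$

As $|w^\top U|\le2$ and $y$ is unbounded, $|1-\rho_a|\le2(Ey^{a+1})^{-1/(a+1)}\to0$.

The contribution of a row to $Q(\sigma\Delta)$ is the form $v\mapsto aE[y^{a-1}(v^\top s)^2]/Ey^{a+1}$. By symmetry it splits over three orthogonal subspaces.

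- Along $w$, its eigenvalue is $a$.
- On vectors orthogonal to $w$ and supported where $w$ is nonzero, its eigenvalue is at least $\rho_a$, because $v^\top N$ is independent of $(y,U)$.
- On vectors supported where $w$ vanishes, its eigenvalue is $\rho_a(1+1/(3\lambda^2))$.

Let $\Delta_0$ be the part of $\Delta$ at the zero entries of $S$. As $a\to\infty$,

$$Q(\sigma\Delta)\ge\tfrac12\|\Delta S^\top+S\Delta^\top\|^2+\frac{\|\Delta_0\|^2}{3\lambda^2}-o(1)\|\Delta\|^2 . \tag{4.4}$$

It remains to show that $\Delta_0=0$ and $\Delta S^\top+S\Delta^\top=0$ force $\Delta=0$. These linear conditions are invariant under a simultaneous cyclic shift of rows and columns. It therefore suffices to consider $\Delta_{i,i+d}=\xi_d\zeta^i$, where $d\in\{0,1,2,4\}$, $\zeta^7=1$, and indices are taken modulo 7. The entries $(i,i)$ and $(i,i+m)$ of the second condition give

$$\xi_0=\xi_1+\xi_2+\xi_4,\qquad \xi_0+\xi_{2m}=(1-\zeta^m)(\xi_0+\xi_m)\quad(m=1,2,4).$$

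The product $(1-\zeta)(1-\zeta^2)(1-\zeta^4)$ has modulus $0$ or $\sqrt7$, so it differs from 1. Hence $\xi_m=-\xi_0$ for $m=1,2,4$, and then $\xi_0=0$. ∎

Part (i) permits exponents large enough to reach the Cramér-Rao order. Let the common amplitude be $0<\lambda\le1/5$, and let $a$ be the largest odd integer with $a+2\le1/\lambda$. Equation 4.3 gives $\gamma-1\ge(a+2)/15$, and $1\le M_l\le e^{l^2\lambda^2/2}$ gives $\omega=O(a)$. Hence $v_a=O(\lambda)$.

For the bound itself, let $p$ be the source density and $\phi$ the standard normal density. For $s\ge0$ and $z=(s-1)/\lambda$, we have $|p'(s)|\le\phi(z)/(2\lambda)$ and $p(s)\ge\frac12\int_z^{z+1}\phi$. The Fisher information $\int p'^2/p$ is thus $O(1/\lambda)$. The Cramér-Rao bound for one cross-talk coefficient is consequently at least a constant times $\lambda/T$.

## 5 Effect of Prewhitening

We return to noiseless sources, uniform on $[-1,1]$. After prewhitening, $C$ is confined to the orthogonal group, and learning descends

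$$F(C)=\sum_iE\,\Phi(y_i) \tag{5.1}$$

for an even penalty $\Phi$. Besides powers, we consider $\Phi(y)=(|y|-1)_+^2$. For this choice $F$ is the mean squared distance from the output to the hypercube, the quantity in the exponent of Basak and Amari's noise model.

**Theorem 4.** *Let $\Phi(y)=y^{a+1}$ with odd $a\ge7$, or let $\Phi(y)=(|y|-1)_+^2$. Put $u=n^{-1/2}(1,\dots,1)^\top$. For all sufficiently large $n$, depending on $\Phi$, the reflection $H=I-2uu^\top$ is a critical point of $F$ on the orthogonal group with positive definite Hessian.*

Thus $H$ attracts the gradient flow of $F$, although its squared distance from the nearest signed permutation is 4. Changing the sign of one row gives a rotation with the same property.

**Proof.** Put $\zeta=-(s_2+\dots+s_n)/\sqrt{n-1}$ and $\tilde\zeta=(s_2-s_3)/\sqrt2$. Define

$$\psi(z)=E\,\Phi\big((1-z)s_1+\varepsilon\zeta\big),\qquad \varepsilon=\sqrt{2z-z^2}.$$

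The first output of $H$ corresponds to $z=2/n$, where $\varepsilon^2=4(n-1)/n^2$. At this value of $z$, set $\beta=\psi'(z)$ and

$$\mu=\frac{d^2}{d\tau^2}\Big|_{\tau=0}E\,\Phi\Big((1-z)s_1+\varepsilon\zeta\cos\frac\tau\varepsilon+\varepsilon\tilde\zeta\sin\frac\tau\varepsilon\Big).$$

Write $F(C)=\sum_i[E\Phi(c_i^\top s)+\beta C_{ii}]-\beta\operatorname{tr}C$. By permutation symmetry and the choice of $\beta$, the $i$th bracket is stationary on the unit sphere at the $i$th row of $H$. Its Hessian on the sphere has eigenvalue $\varepsilon^2\psi''$ in the direction toward $e_i$, and eigenvalue $\mu$ in all tangent directions orthogonal to that one.

Consider $He^{\tau\Omega}$ with $\Omega$ antisymmetric. Let $\Omega_\perp$ be the compression of $\Omega$ to $u^\perp$, so that $\|\Omega\|^2=\|\Omega_\perp\|^2+2\|\Omega u\|^2$. At $\tau=0$, the trace has first derivative zero and second derivative $-\|\Omega_\perp\|^2$. The velocity of row $i$ toward $e_i$ is $2(\Omega u)_i/(\varepsilon\sqrt n)$. Hence $H$ is critical, and the second derivative of $F$ is

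$$(\beta+\mu)\|\Omega_\perp\|^2+\Big(\frac{4\psi''}n+\frac{n-2}{n-1}\,\mu\Big)\|\Omega u\|^2. \tag{5.2}$$

We show that both coefficients are eventually positive. As $n\to\infty$, the pair $(\zeta,\tilde\zeta)$ converges in distribution, with all moments, to $(Z,\tilde\zeta)$. Here $Z$ is gaussian with variance $1/3$ and is independent of $\tilde\zeta$.

First let $\Phi(y)=y^p$ with $p=a+1$. Then $\psi$ is a polynomial of fixed degree, and its coefficients converge to those obtained with $Z$ in place of $\zeta$. The limit polynomial is

$$\begin{aligned}&\frac{(1-z)^p}{p+1}+\frac p6(1-z)^{p-2}\varepsilon^2+\frac{p(p-1)(p-2)}{72}(1-z)^{p-4}\varepsilon^4+O(z^3)\\&\qquad=\frac1{p+1}+\frac{p(p-2)}{3(p+1)}\,z+\frac{p(p-2)(p^2-6p-1)}{18(p+1)}\,z^2+O(z^3).\end{aligned} \tag{5.3}$$

For $p\ge8$, therefore, $\beta$ and $\psi''$ have positive limits. By the binomial theorem, $\mu$ is a finite sum over $k\ge1$ of bounded multiples of

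$$\varepsilon^{2k-2}\big[(2k-1)E\zeta^{2k-2}\tilde\zeta^2-E\zeta^{2k}\big].$$

The bracket is zero for $k=1$ and tends to zero for $k\ge2$. Hence $\mu=o(1/n)$, and both coefficients in equation 5.2 are positive for large $n$.

Next let $\Phi(y)=(|y|-1)_+^2$. Then $F$ is twice continuously differentiable, because the outputs have densities. For a symmetric variable $\xi$ independent of $s_1$,

$$E\Phi((1-z)s_1+\xi)=\frac{E(\xi-z)_+^3-E(\xi-2+z)_+^3}{3(1-z)}.$$

At $z=2/n$ we have $\varepsilon\zeta\le2-z$, so the second term contributes nothing to the first two derivatives. Put $m=EZ_+^3=\frac23EZ_+>0$. Differentiating, with $\varepsilon'=(1-z)/\varepsilon$, $\varepsilon''=-\varepsilon^{-3}$ and $z/\varepsilon\to0$, we obtain

$$\beta=\varepsilon(m+o(1)),\qquad\psi''=\frac{m+o(1)}{\varepsilon},\qquad\mu=\varepsilon\big(\tfrac23EZ_+-m+o(1)\big)=o(\varepsilon).$$

Both coefficients in equation 5.2 then equal $\varepsilon(m+o(1))$. ∎

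## 6 Conclusions

For uniform sources, the natural gradient rule can be brought arbitrarily close to the hard hypercube constraint, through odd powers, without acquiring a false attractor. With gaussian source noise of amplitude $0<\lambda\le1/5$, a suitable exponent gives both global convergence and an asymptotic variance within a constant factor of the Cramér-Rao bound. The orthogonality constraint changes the picture. For $y^{11}$, for example, the prewhitened rule has a false attractor in large dimensions, while the unconstrained rule has none.

Each fixed exponent gives the rate $1/T$. We have not analyzed an exponent that grows with time, which the rate $1/T^2$ would require, and we give no bound on the duration of the initial search. Under prewhitening, the exponent $a=5$ and Basak and Amari's unsquared penalty $(|y|-1)_+$ are not settled here.

## Appendix A: Curvature of a Single Output

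We prove lemma 1. Suppose first that every $w_j\ne0$.

**A.1 Moments as Partition Functions.** In this appendix, put $g_j(k)=k\gamma_j(k)$, $g_j(0)=0$ and $d_j(k)=g_j(k+1)-g_j(k)$. Monotonicity of $\gamma_j$ gives $d_j(k)\ge1$. By equation 3.1, $Es_j^{2k}/(2k)!=2^{-k}/(g_j(1)\cdots g_j(k))$. Thus, for $m\le r$,

$$E(w^\top s)^{2m}=\frac{(2m)!}{2^m}Z_m,\qquad Z_m=\sum_{N_1+\dots+N_n=m}\ \prod_j\frac{w_j^{2N_j}}{g_j(1)\cdots g_j(N_j)}. \tag{A.1}$$

Dividing the summands by $Z_m$ defines a probability distribution on configurations $N$ of $m$ particles at $n$ sites. Denote its expectation by $E_m$. Removing one particle from site $j$ gives

$$E_m[g_j(N_j)F(N)]=z_jE_{m-1}F(N+e_j),\qquad z_j=w_j^2Z_{m-1}/Z_m. \tag{A.2}$$

For $m=r$ we have $z_j=\kappa w_j^2/(2f)$ and $E_rN_j=z_j\theta_j$, where

$$\theta_j=E_{r-1}\frac1{\gamma_j(N_j+1)}\in\Big[\frac1{\gamma_j(r)},1\Big].$$

Differentiating equation A.1 gives $w_j\partial_j\log f=2E_rN_j$, that is, $\partial_jf=\kappa\theta_jw_j$. Differentiating again, and writing $v_j=\epsilon_jw_j$, gives

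$$v^\top(\nabla^2\log f)\,v=4\operatorname{Var}_r(\epsilon^\top N)-2\sum_jz_j\theta_j\epsilon_j^2. \tag{A.3}$$

**A.2 Bochner Identity.** For a function $F$ of $m\ge1$ particles, define

$$\nabla_jF(N)=F(N+e_j)-\sum_l\frac{w_l^2}{\|w\|^2}F(N+e_l),\qquad \mathcal GF(N)=\sum_jg_j(N_j)\nabla_jF(N-e_j).$$

Here $\nabla_jF$ is a function of $m-1$ particles. Set $\mathcal G=0$ when there are no particles. Since $\sum_jz_j\nabla_jF=0$, equation A.2 yields

$$E_m[\tilde F\,\mathcal GF]=\sum_jz_jE_{m-1}[\tilde F(N+e_j)\nabla_jF]=\sum_jz_jE_{m-1}[\nabla_j\tilde F\,\nabla_jF]. \tag{A.4}$$

So $\mathcal G$ is self-adjoint and nonnegative. Its kernel consists of the constants, because moves of single particles connect all configurations.

The definitions give

$$(\mathcal GF)(N+e_j)=\mathcal G[F(\cdot+e_j)](N)+d_j(N_j)\nabla_jF(N).$$

Moreover, $F(\cdot+e_j)$ differs from $\nabla_jF$ by a function that does not depend on $j$. Taking $\tilde F=\mathcal GF$ in equation A.4 therefore gives

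$$E_m(\mathcal GF)^2=\sum_jz_jE_{m-1}\big[\nabla_jF\;\mathcal G\nabla_jF+d_j(N_j)(\nabla_jF)^2\big]. \tag{A.5}$$

Since $d_j\ge1$, this implies $E_m(\mathcal GF)^2\ge E_m[F\mathcal GF]$. All nonzero eigenvalues of $\mathcal G$ are thus at least 1, and

$$E_m[F\mathcal GF]\ge\operatorname{Var}_mF\qquad(0\le m\le r). \tag{A.6}$$

**A.3 Variance Bound.** We use the duality argument of Helffer and Sjöstrand (1994), retaining the first term of equation A.5 by means of equation A.6. With $r$ particles, solve $\mathcal GF=\epsilon^\top N-E_r\epsilon^\top N$, and put $V_j=\nabla_jF$. Define

$$B_j=E_{r-1}\frac2{1+d_j(N_j)}\in(0,1],\qquad D_j=\frac{B_j}{2-B_j}.$$

Equation A.4 gives $\operatorname{Var}_r(\epsilon^\top N)=\sum_jz_j\epsilon_jE_{r-1}V_j$. Equations A.5 and A.6 and the Cauchy-Schwarz inequality give

$$\operatorname{Var}_r(\epsilon^\top N)\ge\sum_jz_j\Big(E_{r-1}[(1+d_j(N_j))V_j^2]-(E_{r-1}V_j)^2\Big)\ge\sum_jz_j\frac{(E_{r-1}V_j)^2}{D_j}.$$

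Combining these two relations by Cauchy-Schwarz, we get $\operatorname{Var}_r(\epsilon^\top N)\le\sum_jz_jD_j\epsilon_j^2$. Equation A.3 now shows that, for all $v$,

$$v^\top\nabla^2f\,v-\frac{(v^\top\nabla f)^2}f\le\kappa\sum_j(2D_j-\theta_j)v_j^2. \tag{A.7}$$

All the quantities here are continuous on $w\ne0$. So equation A.7 and the formula for $\partial_jf$ also hold when some coordinates of $w$ vanish.

**A.4 Use of the Moment Condition.** If $w_j=0$, then $\theta_j=D_j=1$ and $2D_j-\theta_j=\theta_j^2$. Suppose that $w_j\ne0$, and drop the index $j$. Then $\theta<1$, since site $j$ is occupied with positive probability.

For $1\le k\le r$, the difference $2\gamma(k)-(1+d(k-1))$ equals the left side of equation 3.2, and it is zero for $k=1,2$. With $\tau=1/\gamma(k)$, the assumption therefore gives

$$\frac2{1+d(k-1)}\le\frac{\tau}{1-(1-\tau)/(2\gamma(r)+3)}\le\tau+\frac{\tau(1-\tau)}{2\gamma(r)+2}.$$

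Average over $k=N_j+1$. Concavity in $\tau$ and the bounds $1/\gamma(r)\le\theta<1$ give

$$B\le\theta+\frac{\theta^2(1-\theta)}{2+2\theta}<\theta+\frac{\theta^2(1-\theta)}{2+\theta+\theta^2}=\frac{2\theta(1+\theta)}{2+\theta+\theta^2}.$$

This is equivalent to $2D-\theta<\theta^2$. Lemma 1 now follows from equation A.7. ∎

## Appendix B: Convergence of the Online Rule

We prove theorem 2. Sections B.2 and B.3 adapt the methods of Tadić (2015) and Pemantle (1990), respectively. Details are given because the saddles need not be isolated.

Write the proposed increment of $C(t)$ as $\eta_t(h(C(t))+\xi_t)$. The $\xi_t$ are martingale differences, and all their conditional moments are bounded while $C(t)$ lies in a bounded set.

**B.1 Finitely Many Resets.** Put $\ell=L(C(1))$ and $\mathcal K=\{L\le\ell+1\}$. Since sublevel sets are compact, there is a smooth function $\tilde L$ on all matrices that equals $L$ near $\mathcal K$, exceeds $\ell+1$ outside $\mathcal K$, and has bounded second derivatives.

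Because $\langle\nabla L,h\rangle\le0$, a step from $\mathcal K$ increases $\tilde L$ by at most

$$\eta_t\langle\nabla L,\xi_t\rangle+O(\eta_t^2\|h+\xi_t\|^2).$$

The $b$th reset occurs at a time at least $b$. By the maximal and Markov inequalities, the following run leaves $\mathcal K$ with conditional probability $O(\sum_{t\ge b}\eta_t^2)$. For large $b$, no matrix in $\mathcal K$ triggers a reset, so the $b$th reset is the last with conditional probability at least $1/2$. Almost surely, then, there are finitely many resets, and $C(t)$ stays in a compact set of invertible matrices.

**B.2 Convergence to One Equilibrium.** The martingale series $\sum_t t^{1/4}\eta_t\xi_t$ converges almost surely, since its conditional variances are summable. Summation by parts gives $\sum_{k\ge t}\eta_k\xi_k=O(t^{-1/4})$. Fix such a sample path, and put

$$\bar C_t=C(t)+\sum_{k\ge t}\eta_k\xi_k,\qquad \delta_t=\|\nabla L(\bar C_t)\|+t^{-1/4}.$$

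For large $t$, $\bar C_{t+1}-\bar C_t=\eta_t(h(\bar C_t)+O(t^{-1/4}))$. On compact sets, $-\langle\nabla L,h\rangle$ is at least a positive multiple of $\|\nabla L\|^2$. Taylor's formula therefore gives positive constants $K_1,K_2$ such that $J_t=L(\bar C_t)+K_1t^{-1/2}$ eventually satisfies

$$J_t-J_{t+1}\ge K_2\eta_t\delta_t^2. \tag{B.1}$$

Let $J_\infty$ be the limit of $J_t$. The function $L$ is real analytic, so the Łojasiewicz (1965) inequality applies. On a compact set it gives $\vartheta\in[1/2,1)$ such that $|L-J_\infty|^\vartheta=O(\|\nabla L\|)$ wherever $|L-J_\infty|$ is small. Hence $(J_t-J_\infty)^\vartheta=O(\delta_t)$. By concavity and equation B.1, for some $K_3>0$,

$$(J_t-J_\infty)^{1-\vartheta}-(J_{t+1}-J_\infty)^{1-\vartheta}\ge K_3\eta_t\delta_t .$$

Thus $\sum_t\eta_t\delta_t<\infty$, and both $\bar C_t$ and $C(t)$ converge. The limit is an equilibrium because $\sum_t\eta_t=\infty$.

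**B.3 Avoidance of Saddles.** Let $C_*$ be a strict saddle. For the inner product $\langle\Delta C_*^{-1},\tilde\Delta C_*^{-1}\rangle$, the derivative $Dh(C_*)$ is self-adjoint and has a positive eigenvalue. By the center-stable manifold theorem (Kelley, 1967), the flow of $h$ has a locally invariant $C^3$ graph tangent to the sum of the nonpositive eigenspaces.

Let $u(C)$ be the displacement from this graph along the positive eigenspaces. Invariance gives $Du\,h=\Lambda(C)u$, with $\Lambda$ continuous and $\Lambda(C_*)$ positive definite. Choose a small open neighborhood $\mathcal N$ of $C_*$ on which $u^\top\Lambda u\ge\rho\|u\|^2$ for some $\rho>0$. Extend $u$ from $\mathcal N$ to a compactly supported $C^2$ function.

Run the recursion without resets from a point of $\mathcal N$ at a large time $t_0$, and let $\sigma$ be its exit time from $\mathcal N$. For $t<\sigma$, the vector $u_t=u(C(t))$ obeys

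$$u_{t+1}=u_t+\eta_t\Lambda u_t+\eta_t\chi_t+r_t,\qquad\chi_t=Du\,\xi_t, \tag{B.2}$$

where the conditional second moment of $r_t$ is $O(\eta_t^4)$. The monomials $y_i^ay_k$ are distinct and $y$ has a density, so the covariance of $\xi_t$ is nonsingular. If $\mathcal N$ is small enough, the conditional second moment of $\chi_t$ is therefore at least some $k_0>0$.

Put $Y_t=\|u_t\|$ and $\hat u_t=u_t/Y_t$, with $\hat u_t=0$ when $u_t=0$. Convexity of the norm gives

$$Y_{t+1}\ge(1+\rho\eta_t)Y_t+\eta_t\hat u_t^\top\chi_t-\|r_t\|. \tag{B.3}$$

Define

$$S_k=\sup_m\Big|\sum_{k\le t<m\wedge\sigma}\eta_t\hat u_t^\top\chi_t\Big|+\sum_{k\le t<\sigma}\|r_t\|,\qquad\alpha^2=\sum_{t\ge t_0}\eta_t^2 .$$

On $\{\sigma=\infty\}$ we must have $Y_k\le S_k$ for every $k$. Otherwise equation B.3 would keep $Y_t$ away from zero and then force it to diverge. Also, $S_k\to0$ almost surely. At any stopping time $k\ge t_0$, the conditional mean of $S_k$ is at most $K\alpha$, with $K$ independent of $t_0$.

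Let $\tau$ be the first time at which the process has left $\mathcal N$ or $Y_t\ge2K\alpha$. On $\{\tau<\infty\}$, Markov's inequality shows that $\sigma<\infty$ with conditional probability at least $1/2$. We next bound $P(\tau<\infty)$ from below, and may assume that $\tau>t_0$.

For $t_0$ large, equation B.2 shows that $Y_t^2$ increases in conditional mean by at least $k_0\eta_t^2/2$ before $\tau$. The largest jump of $u_t$ up to time $\sigma$ has second moment $O\big((\sum_{t\ge t_0}\eta_t^4)^{1/2}\big)=o(\alpha^2)$. Finally, $Y_t\to0$ on $\{\tau=\infty\}$. Letting $t\to\infty$ in $EY_{t\wedge\tau}^2$ gives

$$\tfrac12k_0\alpha^2P(\tau=\infty)\le8K^2\alpha^2P(\tau<\infty)+o(\alpha^2).$$

Hence $P(\sigma<\infty)$ is bounded below by a positive constant, uniformly in the starting point and in large $t_0$.

By Lévy's zero-one law, the event that the algorithm remains in $\mathcal N$ without resets from some time onward has probability zero. Countably many such neighborhoods cover the strict saddles. By theorem 1, the limit is almost surely separating.

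**B.4 Asymptotic Variance.** We use the central limit theorem for stochastic approximation (Pelletier, 1998) in the following form. Consider steps $(c/t)(h+\xi_t)$ with $h$ smooth. Let the martingale differences have locally bounded conditional fourth moments, and let their conditional covariance tend to a positive definite $\Gamma$ at a zero of $h$. Suppose that $M=cDh+I/2$ has only eigenvalues with negative real part at that zero. Then, conditionally on convergence to it, $\sqrt T$ times the error is asymptotically centered normal, with covariance $\Sigma$ solving $M\Sigma+\Sigma M^\top=-c^2\Gamma$.

The resets do not affect this conclusion, because the probability of a reset after time $t$ tends to zero.

Use the coordinates $V=CC(\infty)^{-1}-I$. By equation 3.9, the diagonal entries have decay rate $a+1$. The modes $(V_{ik}\pm V_{ki})/\sqrt2$ have decay rates $\gamma\pm1$. Their noise variances are $\omega\pm1$, since $E(y_i^ay_k)^2=\omega$ and $Ey_i^{a+1}y_k^{a+1}=1$ at the limit.

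The ratios $Es^{2k}/Es^{2k-2}$ increase with $k$, so $\gamma\le a$. With $c=1/(\gamma-1)$, all the decay rates therefore exceed $1/(2c)$. The two modes are uncorrelated and have asymptotic variances

$$\frac{c^2(\omega\pm1)}{2c(\gamma\pm1)-1}.$$

Their average is equation 3.10. ∎
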